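# When Can Optimal Base-Stock Levels Be Computed Exactly under Markov-Modulated Demand and Partial Information?

Claude

*Autonomous unpublished manuscript*

We study an infinite-horizon inventory system with hidden Markov demand, a constant lead time, linear holding and backlogging costs, and no ordering cost, under the discounted and average criteria. A belief-dependent base-stock policy is known to be optimal. We ask whether it can be computed exactly. Suppose that the hidden chain is ergodic and that its restriction to the states that can generate zero demand is primitive. For every critical ratio outside a countable closed set, we prove that the optimal policy is described by finitely many nested convex polytopes, which a finite algorithm finds without discretization. For rational data, irreducibility of one characteristic polynomial guarantees the same conclusion at every rational critical ratio. This covers all 108 test instances of Avcı, Gökbayrak, and Nadar. The exceptions cannot be removed in general. We construct a rational instance, with positive transition probabilities and three demand values, in which no computable deterministic stationary policy is average-cost optimal. We also show that average-cost optimality of the myopic policy is undecidable.

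*Key words:* inventory control; hidden Markov demand; base-stock policy; exact algorithm; computability

## 1. Introduction

A firm that cannot observe the state of its market must infer it from demand. If that state follows an ergodic Markov chain and costs are linear, Avcı, Gökbayrak, and Nadar (2020), henceforth AGN, show that the firm should order up to a level $S^\pi$ determined by its current belief $\pi$. Because the beliefs form a continuum, they turn to a grid approximation and a myopic heuristic for computation.

The level $S^\pi$, however, is a bounded integer, and it may be much simpler than the value function that defines it. Does the map $\pi\mapsto S^\pi$ have a finite description, and can we find it?

The answer depends on the periods with zero demand. The marginal cost of the $k$th unit of stock depends on the future only until $k$ units have been demanded. Runs of zeros are therefore the only source of unbounded look-ahead. Under a primitivity condition, a long run of zeros drives the belief to a single point. Unless an exact tie occurs at that point or at one of its successors, the infinite look-ahead can be summed in closed form. This yields a finite exact algorithm and a polyhedral optimal policy outside a countable closed set of critical ratios (Theorem 1). An arithmetic criterion shows that the algorithm terminates on every instance in the test bed of AGN (Corollary 1).

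At an exceptional ratio, the lengths of successive runs of zeros can act as the unknowns of a Diophantine equation. We use this to build one fixed rational instance in which every average-cost optimal deterministic stationary policy is uncomputable (Theorem 2). The conclusion does not depend on how ties are broken. A variant shows that no algorithm can decide whether the myopic policy is optimal (Corollary 2).

Section 2 discusses earlier work, and Section 3 states the model. Section 4 proves the two theorems. Section 5 applies them to the numerical study of AGN, and Section 6 lists open questions.

## 2. Related Literature

Treharne and Sox (2002) prove the optimality of belief-dependent base-stock policies over a finite horizon, and AGN treat the infinite horizon. The positive result closest to ours is due to Malladi et al. (2018). They show that the myopic level is constant on regions defined by linear inequalities, and that it is optimal under an attainability condition in the spirit of Veinott (1965). We do not assume attainability, and our polytopes describe the optimal policy even when it is not myopic.

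For general partially observed Markov decision processes (POMDPs), finite-horizon value functions are piecewise linear (Smallwood and Sondik 1973). Over an infinite horizon, Sondik (1978) obtains finite representations for finitely transient policies, while Lovejoy (1991), Yu and Bertsekas (2004), and Demirci et al. (2023) develop approximations. We need neither finite transience nor a piecewise linear value function. Our marginal-cost recursion is a form of the single-unit decomposition (Muharremoglu and Tsitsiklis 2008). The convexity of our regions is an instance of the convexity of stopping sets (Lovejoy 1987).

On the negative side, Halman et al. (2009) prove #P-hardness of a finite-horizon inventory problem with independent demands. Madani et al. (2003) prove that threshold problems for infinite-horizon POMDPs are undecidable, and Chatterjee et al. (2024) show that undecidability of the exact value survives ergodicity. Those reductions use actions that steer the hidden state, whereas orders have no effect on our hidden state or observations. Kiefer (2018) proves undecidability of a strict threshold problem for uncontrolled hidden Markov models. We borrow the encoding of Hilbert's tenth problem in run lengths from Bell et al. (2013) and Bell (2019), and the idea of converting signed matrices to stochastic ones from Turakainen (1969). Undecidability of a threshold does not by itself prevent computing an optimal action, since either action is optimal at a tie. Lemma 3 supplies the two-sided encoding needed for that conclusion.

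To our knowledge, the following contributions are new:

- a finite exact algorithm for the infinite-horizon policy, with termination guarantees that do not require myopic optimality;
- a proof that the optimal policy is polyhedral in all 108 instances of AGN;
- an instance of this model with no computable optimal deterministic stationary policy, and the undecidability of myopic optimality.

## 3. Problem Formulation

The hidden state $d_t\in\{1,\dots,N\}$ is a Markov chain with an ergodic transition matrix $P$. Given $d_t=i$, the demand $w_t\in\mathbb N=\{0,1,\dots\}$ has mass function $r_i$ and mean at most $\mu<\infty$. At least one state has positive mean demand.

In period $t$, the firm knows the past demands and raises its inventory position from $y_t$ to an integer $z_t\ge y_t$. Then $y_{t+1}=z_t-w_t$. The lead time is $l\in\mathbb N$. As in the experiments of AGN, there is no ordering cost. We scale the holding and backlogging costs $h,b>0$ so that $h+b=1$, which makes $1-h$ the critical ratio. With $W=w_1+\dots+w_{l+1}$, the one-period cost is

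$$g(\pi,z)=\mathbb E_\pi\big[h(z-W)^++b(W-z)^+\big].$$

For $\alpha\in(0,1)$, the objective is $\mathbb E\sum_t\alpha^{t-1}g(\pi^t,z_t)$, where $\pi^t$ is the belief in period $t$. We let $\alpha=1$ stand for the average cost $\limsup_n n^{-1}\mathbb E\sum_{t\le n}g(\pi^t,z_t)$. The data are *rational* if $\alpha$, $h$, the entries of $P$, and all $r_i(w)$ are rational.

Beliefs are row vectors in the simplex $\Pi$, and $|x|$ denotes the $\ell_1$ norm. Define

$$M_w=\operatorname{diag}(r_1(w),\dots,r_N(w))\,P,\qquad Z=\alpha M_0 .$$

Under belief $\pi$, demand $w$ has probability $|\pi M_w|$ and leads to the belief $\pi M_w/|\pi M_w|$. For a word $\omega=w_1\cdots w_n$, we write $M_\omega=M_{w_1}\cdots M_{w_n}$. Since $M_0\le P$, $M_0\ne P$, and $P$ is irreducible, $Z$ has spectral radius less than one.

For $x\in\mathbb R^N_+$ and $k\in\mathbb Z$, let

$$m_k(x)=\sum_i x_i\big(h-\mathbb P\{W\ge k\mid d_1=i\}\big),$$

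so that $m_k(\pi)=g(\pi,k)-g(\pi,k-1)$. Call $K\in\mathbb N$ a *cap* if $m_k>0$ on $\Pi$ for all $k>K$. With $L=(l+1)\mu$, Markov's inequality shows that every $K\ge\lfloor L/h\rfloor$ is a cap.

## 4. Analytical Results

We first express the optimal policy through marginal costs. We then give the algorithm and conditions for its termination, and finally construct an instance that defeats every algorithm.

### 4.1. Marginal Costs

Set $D_k(x)=-b|x|$ for $k\le0$. For $k\ge1$, define recursively

$$F_k(x)=m_k(x)+\alpha\sum_{w=1}^{k-1}D_{k-w}(xM_w)^+,\qquad D_k(x)=\sup_{n\ge0}\sum_{j=0}^nF_k(xZ^j).\tag{1}$$

The partial sums converge uniformly over $x\in\Pi$ and $h\in(0,1)$. By induction, $D_k$ is convex and positively homogeneous in $x$, jointly continuous in $(x,h)$, and nondecreasing in $k$. Moreover, raising $h$ by $\epsilon$ raises $D_k(x)$ by at least $\epsilon|x|$. Separating the term $j=0$ gives

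$$D_k(x)=F_k(x)+D_k(xZ)^+=m_k(x)+\alpha\sum_{w\ge0}D_{k-w}(xM_w)^+.\tag{2}$$

The first and last expressions also agree for $k\le0$. In particular, $D_k\ge m_k$, so

$$S^\pi=\max\{k:D_k(\pi)\le0\}$$

lies between zero and any cap.

Fix a cap $K\ge y_1$, write $a^-=\max\{-a,0\}$, and define

$$H(x,y)=\sum_{k=1}^{\min\{y,K\}}D_k(x)^+,\qquad \ell(\pi)=g(\pi,0)-\sum_{k=1}^KD_k(\pi)^-,$$

$$\Delta(\pi,y,z)=g(\pi,z)+\alpha\sum_wH(\pi M_w,z-w)-H(\pi,y)-\ell(\pi).$$

The optimality of a base-stock policy is due to AGN. We derive it directly because we also need the exact cost of departing from it.

**Proposition 1.** *If $y\le z\le K$, then*

$$\Delta(\pi,y,z)=\sum_{y<k\le z}D_k(\pi)^++\sum_{k>z}D_k(\pi)^-.\tag{3}$$

*If $z>K$, then $\Delta(\pi,y,z)\ge m_{K+1}(\pi)>0$. Every policy satisfies*

$$\mathbb E\sum_{t=1}^n\alpha^{t-1}g(\pi^t,z_t)=H(\pi^1,y_1)-\alpha^n\mathbb EH(\pi^{n+1},y_{n+1})+\mathbb E\sum_{t=1}^n\alpha^{t-1}\big[\ell(\pi^t)+\Delta_t\big],\tag{4}$$

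*where $\Delta_t=\Delta(\pi^t,y_t,z_t)$. The policy $z_t=\max\{y_t,S^{\pi^t}\}$ is optimal for every $\alpha\in(0,1]$.*

*Proof.* Let $G(z)=g(\pi,z)+\alpha\sum_wH(\pi M_w,z-w)$. Then $G(0)=g(\pi,0)$, and (2) gives $G(z)-G(z-1)=D_z(\pi)$ for $z\le K$. Summing these differences proves (3). For $z>K$, monotonicity of $H$ in its second argument gives $G(z)\ge G(K)+m_{K+1}(\pi)$. Hence

$$\Delta(\pi,y,z)\ge\Delta(\pi,\min\{y,K\},K)+m_{K+1}(\pi)\ge m_{K+1}(\pi).$$

By homogeneity, $\sum_wH(\pi^tM_w,z_t-w)$ is the conditional expectation of $H(\pi^{t+1},y_{t+1})$. Thus (4) follows by telescoping. The functions $H$ and $\ell$ are bounded on beliefs, and the law of $(\pi^t)$ does not depend on the policy. Every policy has $\Delta_t\ge0$, and the stated policy has $\Delta_t=0$. □

### 4.2. A Finite Exact Algorithm

Call a function on $\mathbb R^N_+$ *polyhedral* if it equals $\max_{f\in\mathcal F}xf$ for a finite set $\mathcal F$ of column vectors. Such representations can be computed for sums, maxima, positive parts, and compositions with nonnegative matrices. Only the supremum in (1) is an infinite operation.

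**Lemma 1.** *Let $F_k(x)=\max_{f\in\mathcal F_k}xf$ with $\mathcal F_k$ finite. Suppose that some $J\ge1$ and $f\in\mathcal F_k$ satisfy, componentwise,*

$$Z^J(f-f')\ge0\ \text{ for all }f'\in\mathcal F_k,\qquad\text{and either }Z^Jf\ge0\text{ or }Z^Jf\le0.\tag{5}$$

*Then, with $\Sigma_n(x)=\sum_{j=0}^nF_k(xZ^j)$,*

$$D_k(x)=\max\big\{\Sigma_0(x),\dots,\Sigma_{J-1}(x),\ \Sigma_{J-1}(x)+xZ^J(I-Z)^{-1}f\big\}.\tag{6}$$

*In particular, $D_k$ is polyhedral. Furthermore, $x\mapsto D_k(xZ^J)^+$ is linear on $\mathbb R^N_+$.*

*Proof.* Since $Z\ge0$, condition (5) gives $F_k(xZ^j)=xZ^jf$ for all $j\ge J$ and $x\ge0$. These terms are either all nonnegative or all nonpositive. Thus $\Sigma_n(x)$ is monotone for $n\ge J-1$, and its limit is the last entry of (6). Likewise, $D_k(xZ^J)^+$ equals $xZ^J(I-Z)^{-1}f$ in the first case and zero in the second. □

**Algorithm.** Set $K=\lfloor L/h\rfloor$. For $k=1,\dots,K$:

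1. Compute $\mathcal F_k$ from (1) and the representations of $D_1,\dots,D_{k-1}$.
2. Try $J=1,2,\dots$ until (5) holds for some $f\in\mathcal F_k$.
3. Compute a representation of $D_k$ from (6).

Each step of the computation uses only arithmetic operations and comparisons. On termination, the inequalities $D_k(\pi)\le0$ specify the optimal level at every belief.

For example, let $N=2$, $l=0$, $\alpha=1$, $h=1/2$, and $p_{11}=p_{22}=3/4$. Let demand be 0 or 1, with $r_1(0)=4/5$ and $r_2(0)=1/5$. For $k=1$, condition (5) holds at $J=2$. The vectors in (6) are positive multiples of $(1,-1)$, $(14,-11)$, and $(13,-7)$. Thus $S^\pi=1$ exactly when $\pi_1\le7/20$, while the myopic threshold is $1/2$.

To prove termination, let $\mathcal N_0=\{i:r_i(0)>0\}$.

**Assumption 1.** *Either $\mathcal N_0$ is empty, or the principal submatrix of $P$ on $\mathcal N_0$ is primitive, that is, has a strictly positive power.*

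Given ergodicity, this is automatic when every state can generate zero demand, as with Poisson or nondegenerate binomial demand. It also holds whenever $P$ is strictly positive.

Suppose that $\mathcal N_0\ne\emptyset$. The rows of $M_0$ outside $\mathcal N_0$ vanish. Applying the Perron–Frobenius theorem to the block on $\mathcal N_0$ gives $\rho^{-j}M_0^j\to uq$. Here $\rho>0$, the column $u\ge 0$ is positive exactly on $\mathcal N_0$, and $q\in\Pi$ satisfies $qM_0=\rho q$. The support of $q$ is the set of nonzero columns of $M_0$. Consequently:

> **(PF)** For $j\ge1$ and $x\ge0$, the support of $xM_0^j$ lies in that of $q$. The nonzero vectors $xM_0^j$, once normalized, converge to $q$ uniformly in $x$ as $j\to\infty$.

Let $O_s\subset\Pi$ consist of the normalized nonzero vectors $qM_\omega$, where $\omega$ ranges over the words of total demand at most $s$.

**Lemma 2.** *If Assumption 1 holds and $\mathcal N_0\neq\emptyset$, each $O_s$ is countable and compact.*

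*Proof.* Countability is clear. Take a sequence in $O_s$ and words that produce it. Each word has at most $s$ positive letters, separated by runs of zeros. Pass to a subsequence along which the positive letters are fixed and each run length is either constant or tends to infinity.

If all run lengths are constant, so is the subsequence. Otherwise, let $\omega$ be the fixed suffix after the last divergent run. By (PF), the beliefs at the end of that run converge to $q$ and are supported within the support of $q$. They are not annihilated by $M_\omega$, so $qM_\omega\ne0$. The subsequence therefore converges to $qM_\omega/|qM_\omega|\in O_s$. □

**Theorem 1.** *Fix the demand model, $l$, and $\alpha\in(0,1]$, and let Assumption 1 hold. There is a countable set $E$, closed in $(0,1)$, such that the algorithm terminates in each of the following cases:*

*(i) demand is never zero;*

*(ii) $h\notin E$;*

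*(iii) the data are rational and the characteristic polynomial of $M_0$ is irreducible over $\mathbb Q$.*

*In each case, the sets $\{\pi\in\Pi:S^\pi\ge k\}$ are nested convex polytopes, possibly empty, and the algorithm returns their defining inequalities. For rational data, these inequalities are rational.*

*Proof.* The last two assertions follow from termination, because $S^\pi\ge k$ if and only if $D_k(\pi)\le0$. In case (i), $Z=0$ and (5) holds with $J=1$. Assume from now on that $\mathcal N_0\ne\emptyset$.

*Case (iii).* The set $\{v\in\mathbb Q^N:qv=0\}$ is a proper $M_0$-invariant subspace of $\mathbb Q^N$. Irreducibility forces it to be $\{0\}$. At stage $k$, the vectors in $\mathcal F_k$ are rational. Choose $f\in\mathcal F_k$ to maximize $qf$. Then $q(f-f')>0$ for every other $f'\in\mathcal F_k$, and either $f=0$ or $qf\ne0$. By (PF), condition (5) holds for large $J$.

*Case (ii).* For $K\ge1$, let

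$$E_K=\{h\in(0,1):D_k(x)=0\text{ for some }1\le k\le K\text{ and }x\in O_K\}.$$

The set $O_K$ does not depend on $h$. Since $D_k(x)$ is strictly increasing in $h$, each pair $(k,x)$ contributes at most one point, so $E_K$ is countable. It is closed by Lemma 2 and joint continuity. Define

$$E=\bigcup_{K\ge1}\big(E_K\cap(0,L/K]\big).$$

This union is locally finite in $(0,1)$, so $E$ is countable and closed there. Fix $h\notin E$ and $K=\lfloor L/h\rfloor$. We may assume that $K\ge1$, and then $h\notin E_K$.

For $x\ge0$, let $C_x$ be the cone of nonnegative vectors supported within the support of $x$. Call a positively homogeneous function *flat at $x$* if it agrees with a linear form on a neighborhood of $x$ in $C_x$. Every such function is flat at $0$. Flatness is preserved by sums and by positive rescaling of $x$. If $M\ge0$ and $\Phi$ is flat at $xM$, then $\Phi(\,\cdot\,M)$ is flat at $x$, because $C_xM\subset C_{xM}$.

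We prove by induction on $k\le K$ that stage $k$ terminates and that $D_k^+$ is flat at every point of $O_{K-k}$. If $x\in O_{K-k}$ and $1\le w<k$, then $xM_w$ is zero or a multiple of a point of $O_{K-(k-w)}$. The induction hypothesis and (1) therefore show that $F_k$ is flat at every point of $O_{K-k}$, including $q$.

Choose $f\in\mathcal F_k$ with $qf=F_k(q)$. Near $q$ in $C_q$, the function $F_k(x)-xf$ is linear and nonnegative. It vanishes at $q$, which is a relative interior point of $C_q$, so it vanishes on a neighborhood of $q$ in $C_q$. Also $qf\ne0$: otherwise every term $F_k(qZ^j)=(\alpha\rho)^jF_k(q)$ would vanish, giving $D_k(q)=0$ and $h\in E_K$. By (PF), for large $J$ the normalized nonzero rows of $Z^J$ lie in that neighborhood, and their products with $f$ have the sign of $qf$. Hence (5) holds, and stage $k$ terminates.

Finally, fix $x\in O_{K-k}$ and put $\Phi_j(x')=D_k(x'Z^j)^+$. By Lemma 1, $\Phi_J$ is linear. By (2),

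$$\Phi_j(x')=\big(F_k(x'Z^j)+\Phi_{j+1}(x')\big)^+ .$$

Suppose that $\Phi_{j+1}$ is flat at $x$. If $xZ^j=0$, then $\Phi_j$ vanishes on $C_x$. Otherwise, $xZ^j$ is a multiple of a point of $O_{K-k}$. The expression in parentheses is then flat at $x$, and its value $D_k(xZ^j)$ is nonzero because $h\notin E_K$. In both cases $\Phi_j$ is flat at $x$. Descending to $j=0$ completes the induction. □

Theorem 1 extends the linear description of the myopic policy in Malladi et al. (2018) to the optimal policy. Since $E$ is countable and closed, termination holds on an open dense set of critical ratios of full measure.

### 4.3. An Instance with No Computable Optimal Stationary Policy

We use two classical facts. First, every recursively enumerable set $\mathcal A\subset\mathbb N$ is the set of $e$ for which some fixed integer polynomial equation with parameter $e$ has a solution in nonnegative integers (the Davis–Putnam–Robinson–Matiyasevich theorem; see Matiyasevich 1993). Second, there are disjoint recursively enumerable sets $\mathcal A,\mathcal B$ such that no computable set contains $\mathcal B$ and avoids $\mathcal A$ (see Rogers 1967). Fix such a pair.

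**Lemma 3.** *There are positive integers $C,a,\kappa$ and an integer polynomial $\Psi(e,n_1,\dots,n_\kappa)$ such that, for every $\tau\in(0,1)$, the quantity*

$$\Gamma_\tau(e)=\sum_{n\in\mathbb N^\kappa}\tau^{|n|}\Psi(e,n)^+-\frac{\tau^{C(e+1)}}{(1-\tau^C)^a}$$

*is positive for $e\in\mathcal A$, negative for $e\in\mathcal B$, and zero otherwise.*

*Proof.* Call a function $\sigma:\mathbb N^j\to\mathbb N$ *tame* if there is an integer polynomial $Q(x,s,v)$, with $v$ a tuple of variables, that has the following property. For each $x$, the equation $Q=0$ has exactly one solution $(s,v)$ in nonnegative integers, and this solution satisfies $s=\sigma(x)$ and $s+|v|=O(1+|x|)$. A system of equations can be combined into one by summing squares. Hence tame functions are closed under composition.

Constants, projections, and addition are tame. So is $(x-y)^+$, by the system $s+y=x+v$, $sv=0$. The system

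$$x=v_1^2+v_2,\qquad v_2+v_3=2v_1$$

has a unique solution, and it shows that $\lfloor\sqrt x\rfloor$ and $x-\lfloor\sqrt x\rfloor^2$ are tame. It follows that each of the equations $x=1$, $x=y$, $x+y=x'$, and $y=x^2$ describes the zero set of a tame function. For the last one, use $|x-\lfloor\sqrt y\rfloor|+(y-\lfloor\sqrt y\rfloor^2)$.

Take a Diophantine equation for $\mathcal A$, and move terms so that both sides have nonnegative coefficients. Introduce unknowns for the intermediate results, and eliminate products through $(x+y)^2=x^2+y^2+2xy$. This gives a finite system of equations of the four types above, in $e$ and unknowns $\zeta$, that is solvable exactly when $e\in\mathcal A$. Let $T$ be the sum of the corresponding tame functions. The indicator $\iota_{\mathcal A}(e,\zeta)=(1-T)^+$ of the solutions is tame. Define $\iota_{\mathcal B}$ likewise, adding unused unknowns so that $\zeta\in\mathbb N^a$ in both.

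The function $\sigma=1+\iota_{\mathcal A}-\iota_{\mathcal B}$ is tame. Let $Q(e,\zeta,s,v)$ represent it, and choose an integer $C$ such that $|\zeta|+s+|v|\le C(1+e+|\zeta|)$ at every solution. Add a slack variable $t$, put $n=(\zeta,s,v,t)$, and define

$$\Psi(e,n)=s\Big[1-Q(e,\zeta,s,v)^2-\big(|n|-C(1+e+|\zeta|)\big)^2\Big].$$

For each $(e,\zeta)$, exactly one $n$ makes both squares vanish. There $\Psi=\sigma(e,\zeta)$, and at all other $n$ we have $\Psi\le0$. Therefore

$$\Gamma_\tau(e)=\sum_{\zeta\in\mathbb N^a}\tau^{C(1+e+|\zeta|)}\big(\iota_{\mathcal A}(e,\zeta)-\iota_{\mathcal B}(e,\zeta)\big).$$

The claim follows because $\mathcal A$ and $\mathcal B$ are disjoint. □

The next lemma realizes a signed matrix product as a one-period marginal cost.

**Lemma 4.** *Let $h\in(0,1)$ be rational and let $R\ge2$ be an integer. For $\omega\in\{0,1\}^*$, let $\varphi(\omega)=\xi A_\omega\eta$, where the row $\xi$, the column $\eta$, and the matrices $A_0,A_1$ are rational, and all absolute row sums of $A_0,A_1$ are at most $b/8$. One can compute a rational demand model with strictly positive $P$, $l=0$, and demand values $\{0,1,R\}$, together with a rational belief $\pi^\circ$ and $\varepsilon>0$, such that the vectors $x_\omega=\pi^\circ M_\omega$ satisfy:*

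*(a) At the belief $x_\omega/|x_\omega|$, all three demands have positive probability. Demand $R$ has probability at least $h/2$ and returns the belief to $\pi^\circ$.*

*(b) $m_1(x_\omega)<0$, and $m_k(x_\omega)=\varepsilon\varphi(\omega)$ for $2\le k\le R$.*

*Proof.* Rescale $\xi$ and $\eta$ so that $|\xi|\le1/2$ and $\|\eta\|_\infty\le\min\{h,b\}/2$. This multiplies $\varphi$ by some $\varepsilon>0$. Let $n$ be the dimension of the matrices, and let $V$ consist of the $2n$ signed unit row vectors $\pm\mathbf e_i$. For $|\xi'|\le1/2$, define

$$\beta[\xi'](\pm\mathbf e_i)=(\pm\xi'_i)^++\frac{1-|\xi'|}{2n}.$$

This is a strictly positive distribution on $V$ with mean $\xi'$. For $v\in V$, define a demand distribution by

$$\gamma_v(R)=h-v\eta\ge h/2,\qquad \gamma_v(0)=\gamma_v(1)=\tfrac12(b+v\eta)\in[b/4,\,3b/4].$$

The hidden states are the pairs $(v,w)\in V\times\{0,1,R\}$, and state $(v,w)$ generates demand $w$. Its successor $(v',w')$ is drawn in two steps. First, $v'$ has law $\beta[\xi]$ if $w=R$ and law $\beta[vA_w/\gamma_v(w)]$ otherwise. This is well defined because $|vA_w|/\gamma_v(w)\le1/2$. Then $w'$ has law $\gamma_{v'}$. All transition probabilities are positive. Put $\pi^\circ(v,w)=\beta[\xi](v)\gamma_v(w)$.

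By induction, $x_\omega(v,w)=\nu_\omega(v)\gamma_v(w)$ for a positive measure $\nu_\omega$ on $V$, and (a) follows. For $w\in\{0,1\}$,

$$\sum_{v'}\nu_{\omega w}(v')\,v'=\sum_v\nu_\omega(v)\gamma_v(w)\frac{vA_w}{\gamma_v(w)}=\Big(\sum_v\nu_\omega(v)\,v\Big)A_w .$$

Thus $\sum_v\nu_\omega(v)v=\xi A_\omega$. For $2\le k\le R$, we obtain $m_k(x_\omega)=\sum_v\nu_\omega(v)(h-\gamma_v(R))=\varepsilon\varphi(\omega)$. Finally, $m_1(x_\omega)=\sum_v\nu_\omega(v)(\gamma_v(0)-b)<0$. □

A deterministic policy is *computable* if an algorithm returns its order from the demand history. For a stationary policy, the input is a rational belief and an inventory position.

**Theorem 2.** *For all rational $h\in(0,1)$ and $\alpha\in(0,1]$, there is a rational instance with strictly positive $P$, zero lead time, three demand values, and a rational initial state $(\pi^\circ,0)$ for which the following holds.*

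*(i) If $\alpha=1$, every computable deterministic stationary policy has average cost strictly above the optimum.*

*(ii) If $\alpha<1$, every computable deterministic policy, stationary or not, has discounted cost strictly above the optimum.*

*Proof.* We construct the instance, evaluate one marginal cost, and show that an optimal policy reveals its sign.

*The instance.* Let $\mathcal P_j$ be the space of rational polynomials in $j$ variables of degree at most $\deg\Psi$. On $\bigoplus_{j=0}^{\kappa+1}\mathcal P_j$, let the letter 0 shift the first variable by one. Let the letter 1 set that variable to zero, mapping $\mathcal P_j$ to $\mathcal P_{j-1}$. Let both letters annihilate $\mathcal P_0$. Start from $\Psi$ and read off the component in $\mathcal P_0$.

Multiply the two matrices by a rational $\theta\in(0,b/8]$ small enough to meet the row-sum bound of Lemma 4. The resulting function is

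$$\varphi_1(0^e1\,0^{n_1}1\cdots0^{n_\kappa}1)=\theta^{e+1+|n|+\kappa}\,\Psi(e,n),$$

and it vanishes on all other words. With $\tau=\alpha\theta$, let

$$\varphi_2(0^e1)=\theta^{e+1}\tau^\kappa\,\frac{\tau^{C(e+1)}}{(1-\tau^C)^a},$$

and let $\varphi_2$ vanish elsewhere. This function is represented by

$$A_0=\begin{pmatrix}\theta\tau^C&0\\0&0\end{pmatrix},\qquad A_1=\begin{pmatrix}0&\theta\\0&0\end{pmatrix},$$

with $\xi=(1,0)$ and $\eta$ a rational multiple of $(0,1)^{\mathsf T}$. Take the direct sum of the two representations, and apply Lemma 4 to $\varphi=\varphi_1-\varphi_2$ with $R=\kappa+2$. Since $m_k=h$ on $\Pi$ for $k>R$, we use the cap $K=R$ in Proposition 1.

*The marginal cost.* By (1) and Lemma 4(b), $D_1(x_\omega)<0$ for all $\omega$. For $2\le k\le R$, we have $F_k(x_\omega)=\varepsilon\varphi(\omega)+\alpha D_{k-1}(x_{\omega1})^+$. Since $\varphi$ vanishes on words ending in 0, the terms with $j\ge1$ in (1) are nonnegative. Hence

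$$D_k(x_\omega)=\varepsilon\varphi(\omega)+\sum_{j\ge0}\alpha^{j+1}D_{k-1}(x_{\omega0^j1})^+,\qquad 2\le k\le R.\tag{7}$$

In particular, $D_2(x_\omega)=\varepsilon\varphi(\omega)$. Apply (7) $\kappa$ times, starting from $k=R$ and $\omega=0^e1$. Because $\varphi$ vanishes on the intermediate words, we obtain

$$D_R(x_{0^e1})=\varepsilon\,\theta^{e+1}\tau^\kappa\,\Gamma_\tau(e).\tag{8}$$

This is positive for $e\in\mathcal A$ and negative for $e\in\mathcal B$.

*The separation.* Suppose that a computable policy, started from some fixed state $(\pi^\circ,y_0)$, has $\Delta=0$ after every demand history in $\{0,1\}^*$. Given $e$, simulate it along $0^e1$. By Proposition 1 it never has $z>R$, so its position after the final demand is at most $R-1$. By (3) and (8), its next decision is $z=R$ if $e\in\mathcal B$, and $z<R$ if $e\in\mathcal A$. The set of $e$ for which $z=R$ is then a computable set that contains $\mathcal B$ and avoids $\mathcal A$, which is impossible. It remains to show that an optimal policy has such a starting state.

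If $\alpha<1$, identity (4) shows that an optimal policy has $\Delta_t=0$ after every history of positive probability. We take $y_0=0$, which proves (ii).

If $\alpha=1$, the belief process regenerates at each demand $R$, so $n^{-1}\sum_{t\le n}\mathbb E\ell(\pi^t)$ converges. By (4), an optimal policy satisfies

$$n^{-1}\sum_{t\le n}\mathbb E\Delta_t\to0.\tag{9}$$

We have $\Delta_t\ge h$ when $z_t>R$ and $\Delta_t\ge b$ when $z_t<0$. Thus $0\le z_t\le R$ outside a vanishing expected fraction of periods. After each such period, the state enters the finite set $\{\pi^\circ\}\times\{-R,\dots,0\}$ with probability at least $h/2$. Hence some $y_0$ satisfies

$$\limsup_n\ n^{-1}\sum_{t\le n}\mathbb P\{(\pi^t,y_t)=(\pi^\circ,y_0)\}>0.$$

Under a stationary policy, every state reachable from $(\pi^\circ,y_0)$ also has positive upper frequency. By (9), $\Delta=0$ at all these states. The single integer $y_0$ can be built into the separating algorithm, which proves (i). □

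This instance satisfies Assumption 1, so its value of $h$ must belong to $E$. Thus the exceptional set in Theorem 1 cannot be removed by any other algorithm.

Theorem 2 concerns exact optimality only. Truncating (1) computes each $D_k$ to any accuracy $\delta$, and the resulting base-stock policy has $\Delta_t\le K\delta$ by (3). Letting $\delta$ tend to zero over time gives a computable nonstationary policy that is average-cost optimal. Stationarity is therefore necessary in part (i).

## 5. Implications for the Numerical Study of AGN

### 5.1. The Test Bed

The 108 instances of AGN have three states. Demand is binomial with 20 trials and success probabilities $p$, $1/2$, and $1-p$, where $p\in\{0.1,0.2,0.3,0.4\}$. Their transition matrices $P_1,P_2,P_3$ are proportional to $sI+t\mathbf 1\mathbf 1^{\mathsf T}$, with $(s,t)=(1,1)$, $(11,3)$, and $(17,1)$, respectively.

**Corollary 1.** *For each of these twelve demand models, every lead time, and all rational $h\in(0,1)$ and $\alpha\in(0,1]$, the algorithm terminates and returns an optimal policy described by rational polytopes.*

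*Proof.* Let $e_1,e_2,e_3$ be the elementary symmetric functions of $(10-10p)^{20}$, $5^{20}$, and $(10p)^{20}$. A rational multiple of $M_0$ has characteristic polynomial

$$X^3-(s+t)e_1X^2+s(s+2t)e_2X-s^2(s+3t)e_3 .$$

The table gives its reduction modulo the prime in parentheses.

| $p$ | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|
| 0.1 | $X^3+8X^2-3X+1$ (17) | $X^3+5X^2-7$ (17) | $X^3-7X^2-6$ (19) |
| 0.2 | $X^3-8X^2+12X-16$ (23) | $X^3+9X^2+3X+2$ (19) | $X^3-2X^2-7$ (19) |
| 0.3 | $X^3-4$ (13) | $X^3-2$ (13) | $X^3+6X^2-4X+2$ (23) |
| 0.4 | $X^3-4$ (7) | $X^3-5$ (7) | $X^3-5$ (7) |

Substituting the residues shows that none of these has a root modulo its prime. Each monic cubic is therefore irreducible over $\mathbb Q$, and Theorem 1(iii) applies. □

### 5.2. Optimality of the Myopic Policy

The myopic level is $\tilde S^\pi=\max\{k:m_k(\pi)<0\}$. In 92 of their instances, AGN cannot distinguish its simulated cost from their benchmark for the optimum. No general procedure can settle such a comparison exactly.

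**Corollary 2.** *Given a rational instance and initial state, it is undecidable whether the myopic policy is average-cost optimal. This holds even with strictly positive $P$, zero lead time, three demand values, and fixed $N$ and $h$.*

*Proof.* Take $\varphi$ and $R$ from the proof of Theorem 2 with $\alpha=1$. Given $e$, apply Lemma 4 to $\varphi_e(\omega)=\varphi(0^e1\omega)$, which changes only $\xi$. Start from $(\pi^\circ,0)$. Equation (7) holds for $\varphi_e$, and the calculation of (8) shows that $D_R(\pi^\circ)>0$ exactly when $e\in\mathcal A$. Let $\omega$ be the history since the start or the last demand $R$. There are three cases.

1. If $\varphi_e(\omega)\ge0$, the myopic level is 1 and $D_1<0\le D_2$. Hence $\Delta=0$.
2. If $\omega$ is nonempty and $\varphi_e(\omega)<0$, the myopic level is $R$. Here $\varphi_e$ vanishes on all proper extensions of $\omega$, so (7) gives $D_R<0$. Again $\Delta=0$.
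3. If $\omega$ is empty, the myopic policy orders from a position $y\le0$ up to $R$. By (3) and monotonicity in $k$, $\Delta>0$ exactly when $D_R(\pi^\circ)>0$.

The third case has long-run frequency at least $h/2$. By (4), the myopic policy is optimal if and only if $e\notin\mathcal A$. The set $\mathcal A$ is not computable, since its complement contains $\mathcal B$ and avoids $\mathcal A$. □

## 6. Concluding Remarks

An uncountable belief space does not by itself prevent exact computation of the optimal policy. Under Assumption 1, the policy has a finite polyhedral description outside a countable closed set of critical ratios. Within that set, every optimal deterministic stationary policy can be uncomputable.

Theorem 1 gives no bound on the running time or the number of facets, and we have not run the algorithm on the test bed. It computes the policy exactly, but not the optimal cost. The instance in Theorem 2 is large, and the smallest number of hidden states for which uncomputability occurs remains open. It is also open whether a comparable finite algorithm exists with fixed ordering costs, where the marginal recursion no longer applies.
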